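# Two-step phase retrieval from $n+k$ magnitude measurements with optimal noise amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** No fixed family of fewer than $2n-1$ magnitude measurements determines every signal in $\mathbb R^n$. Li and Han went below this threshold on special unions of cones by splitting phase retrieval into detection and recovery. We determine what such a splitting can achieve for all signals. With $n+k$ adaptively chosen measurements, $1\le k\le n$, the smallest worst-case noise amplification is $2^{s}$, where $s=n/k$, up to a factor $O(\sqrt{s\log 2s})$. The lower bound holds for every adaptive scheme. The upper bound is attained by an explicit two-step scheme with a randomized $O(n\log n)$ decoder. Thus $(1+\varepsilon)n$ measurements recover every real signal with a stability constant independent of $n$, and that constant must be exponential in $1/\varepsilon$. For unions of $L$ cones of rank $\Gamma$, with no detectability assumption, amplification $K$ costs $\Gamma+\Theta((\Gamma+\log L)/\log K)$ measurements in the worst case. The exponential barrier is absent in $\mathbb C^n$, where $(2+\varepsilon)n$ adaptive measurements give amplification polynomial in $1/\varepsilon$.

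## I. Introduction

In phase retrieval one observes
$$b_t=|a_t(x)|+e_t,\qquad t=1,\dots,m,$$
where the $a_t$ are linear functionals and $e$ is noise, and one seeks $x$ up to a unimodular factor. If the functionals are fixed in advance, uniqueness for all signals requires $m\ge 2n-1$ in $\mathbb R^n$ [2] and $m\ge4n-O(\log n)$ in $\mathbb C^n$ [3]. Both counts are about twice the number of unknowns.

Inspired by sampling in unions of subspaces [4], Li and Han [1] proposed to measure in two steps. One step detects a cone containing the signal, and the other recovers the signal inside that cone. They asked how far this can lower the number of measurements, and whether FFT complexity can be reached. Their answer concerns special unions of cones. We answer the question for the whole space and for arbitrary unions, with noise taken into account.

### A. Notation and definitions

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Norms are Euclidean, logarithms are to base $2$, and $C,c$ denote positive absolute constants. The modulus $|x|$, the product $x\circ y$ and the phase $\operatorname{sgn}x$ act entrywise, with $\operatorname{sgn}0=1$. We write
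$$d(x,y)=\min_{\alpha\in\mathbb F,\ |\alpha|=1}\|x-\alpha y\|.$$
The rank of a cone is the dimension of its span.

**Definition 1.1.** A *scheme* with $m$ measurements on $X\subset\mathbb F^n$ chooses each $a_t$ as a function of $b_1,\dots,b_{t-1}$ and outputs an estimate $\hat x(b)$. Let $A(b)$ be the matrix with rows $a_t$.

- The scheme is *two-step* if its rows form two batches, the first fixed and the second depending only on the readings of the first.
- It is *normalized* if $\|A(b)(x-x')\|\le\|x-x'\|$ for all $b\in\mathbb R^m$ and $x,x'\in X$.
- Its *noise amplification* is the least $K$ such that
$$d(\hat x(b),x)\le K\,\big\|\,b-|A(b)x|\,\big\|\qquad\text{for all }x\in X,\ b\in\mathbb R^m.$$

We write $K(X,m)$ for the infimum of the amplification over normalized schemes.

Normalization prevents a scheme from suppressing noise by rescaling. A scheme with $\|A(b)\|\le\beta$ and amplification $E$ becomes, after rescaling, a normalized scheme with amplification at most $\beta E$. For a fixed frame, the best amplification is within a factor $2$ of the usual condition number of $x\mapsto|Ax|$.

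### B. Goal, scheme and problem

The space $\mathbb R^n$ is a union of $2^n$ orthants, and on a known orthant the $n$ moduli $|x_i|$ determine $x$. We therefore reverse the order used in [1]. We measure the moduli first and then detect the orthant with $k$ further measurements.

**Problem 1.2.** How stable can recovery from $n+k$ magnitude measurements be? Do two steps suffice to reach the optimum, and can they be carried out in FFT time? What changes for unions of cones and for complex signals?

### C. Earlier results and contributions

*1) Number of measurements.* The scheme of [1] uses $L-1+\Gamma$ measurements. It applies to $L$ pointed cones of rank at most $\Gamma$ that satisfy a pairwise separation condition. As shown there, such a union cannot fill $\mathbb R^n$ when $L+\Gamma<2n$.

For exact data, adaptivity is known to help on the whole space. Przybyłek and Siedlecki [5] determine a real polynomial with $n$ coefficients from $n+1$ phaseless values, the last of which is taken at an adaptively chosen point. They also prove NP-completeness of the reconstruction from arbitrary given nodes when the redundancy is below two. In the complex case, Goyeneche et al. [6] and Wang and Shang [7] measure the moduli first, and the latter use $3n-2$ measurements in all.

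*2) Stability.* For fixed measurements, dimension-free stability is obtained from a sufficiently large multiple of $n$ Gaussian vectors [8], [9], [10]. At the threshold $2n-1$, Gaussian frames have condition number $4^{n+o(n)}$ [11], [12]. To our knowledge, neither a dimension-free guarantee for all signals with fewer than $2n-1$ measurements nor an exponential lower bound for adaptive schemes was known. We prove both, and the exponents match. We also obtain the corresponding law for unions of cones, and a dimension-free guarantee in $\mathbb C^n$ with $(2+\varepsilon)n$ measurements.

*3) Computational complexity.* BlockPR [13] runs in near-linear time for flat signals, and the scheme of [1] runs in FFT time on its cones. Our real scheme needs $O(n\log n)$ operations and makes no assumption on the signal.

Several known devices enter the proofs. We use superincreasing weights [15], synchronization along an expander [14], [16], and the splitting of heavy vertices that produces weighted expanders [17]. The lower bound extends the pigeonhole argument for distinct subset sums [18] to adaptively chosen matrices. The tree in Section IV was suggested by iterated tube embeddings of tori [19], and Theorem 2.4(i) uses random projections as in [23].

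## II. Two-step recovery of all signals and of unions of cones

### A. The cost of detection

For $r\ge1$ and $\ell\ge1$ put
$$X_{r,\ell}=\bigcup_{\lambda\in\{\pm1\}^\ell}\mathbb R^r\times\mathbb R\lambda\ \subset\ \mathbb R^{r+\ell}.$$
This is a union of $2^{\ell-1}$ subspaces of dimension $r+1$. Put also $X_{r,0}=\mathbb R^r$.

**Theorem 2.1.** Let $1\le\kappa\le r+\ell$ and $S=(r+\ell)/\kappa$. Then
$$K(X_{r,\ell},\,r+\kappa)\ \ge\ \frac{2^{S-8}}{\sqrt{S\log 2S}}.$$

The proof is in Section V-A.

### B. Recovery

**Theorem 2.2.** For $1\le k\le n$ there is an explicit, deterministic, normalized two-step scheme on $\mathbb R^n$ with $n+k$ measurements and amplification at most $C2^{n/k}$.

Its measurement vectors are computed in $O(n\log n)$ arithmetic operations. Its decoder needs $O(n)$ operations and one eigenvector of a sparse symmetric matrix of order at most $k$. A randomized version of the decoder uses $O(n\log n)$ operations in all and, for each signal and noise, meets the same bound with probability at least $1-1/n$.

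The proof is in Section III. Together with the case $\ell=0$ of Theorem 2.1, it gives the main result.

**Corollary 2.3.** For $1\le k\le n$ and $s=n/k$,
$$\frac{c\,2^s}{\sqrt{s\log 2s}}\ \le\ K(\mathbb R^n,n+k)\ \le\ C\,2^s .$$
Hence, if $K\to\infty$ and $\log K=o(n)$, the least number of measurements that achieves amplification $K$ is
$$n+(1+o(1))\frac{n}{\log K},$$
whether one allows two steps or unlimited adaptivity.

For example, $2n-1$ measurements give constant amplification, and $n+\lceil n/\log n\rceil$ measurements give amplification $O(n)$.

**Theorem 2.4.** Let $\Gamma\ge2$, $L\ge1$, $H=\Gamma+\lfloor\log L\rfloor$ and $1\le k<H$.

(i) Every union of $L$ real cones of rank at most $\Gamma$ admits a normalized two-step scheme with $\Gamma+k$ measurements and amplification at most $2^{CH/k}$.

(ii) For some such union, every normalized scheme with $\Gamma+k$ measurements has amplification at least $2^{S-8}/\sqrt{S\log2S}$, where $S=H/(k+1)$.

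Consequently, for $C\le\log K\le cH$, the number of measurements needed for amplification $K$ on the worst union is $\Gamma+\Theta(H/\log K)$.

The proof is in Section V-B. The last theorem shows that phases are exponentially cheaper than signs.

**Theorem 2.5.** For $1\le k\le n$,
$$K(\mathbb C^n,2n+k)\le C\,(n/k)^{26}.$$

The proof is in Section IV.

### C. Remarks

**Remark 2.6.** Theorem 2.2 transfers linear sampling theorems to phaseless ones. Suppose that $X=-X$ is real, that a matrix $\Phi$ with $m$ rows is $1$-Lipschitz on $X$, and that $x\in X$ can be recovered from $\Phi x$ with amplification $K_0$. Applying the theorem to the vector $\Phi x$ gives a two-step phaseless scheme with $m+k$ measurements and amplification at most $C2^{m/k}K_0$, for $1\le k\le m$.

**Remark 2.7.** The lower bounds concern worst-case noise. Only the decoder of Theorem 2.2 is claimed to be fast. The complex scheme uses more than two steps, its exponent is not optimized, and we prove no matching lower bound. We do not know whether $K(\mathbb C^n,2n+k)$ must tend to infinity with $n/k$.

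## III. Proof of Theorem 2.2, design of the measurement vectors, and the recovery formula

Subsection A and Lemma 3.1 hold over both fields and will be used again in Section IV.

### A. Design of anchors and patches

The first batch reads $b_i=|x_i|+e'_i$ for $i\le n$. Put $\rho_i=\max(b_i,0)$ and $x^\circ=\rho\circ\operatorname{sgn}x$. Then
$$\|x-x^\circ\|\le\|e'\|.\tag{1}$$
If $\rho=0$, we use zero rows from then on and output $0$. Assume $\rho\ne0$.

Fix a number $J\le n$ of patches, and put
$$p=\lceil n/J\rceil,\qquad P=p+9,\qquad \nu=\lfloor\sqrt J\rfloor,\qquad N=\nu^2 .$$
Then $N\le J\le3N$.

*The graph.* Let $\pi_1,\dots,\pi_8$ be the permutations of $\mathbb Z_\nu^2$ that send $(i,j)$ to
$$(i\pm2j,\,j),\quad(i\pm(2j+1),\,j),\quad(i,\,j\pm2i),\quad(i,\,j\pm(2i+1)).$$
By the Gabber–Galil theorem [20, Theorem 8.2], the sum of their permutation matrices has norm at most $5\sqrt2$ on vectors of mean zero. Since $2(8-5\sqrt2)>1$, every $g\in\mathbb F^N$ satisfies
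$$\|g-\operatorname{mean}(g)\mathbf 1\|^2\le\sum_{v,a}|g_{\pi_av}-g_v|^2.\tag{2}$$

*The anchors.* Select the $N$ largest of the numbers $\rho_i^2/j$, where $i\le n$ and $j\ge1$, breaking ties arbitrarily. Let $\tau^2>0$ be the smallest one selected, and let $m_i$ be the number selected with index $i$. Then
$$\sum_im_i=N,\qquad m_i\tau^2\le\rho_i^2\le(m_i+1)\tau^2.\tag{3}$$
Call $i$ *heavy* if $m_i\ge1$, and *light* otherwise. Light indices have $\rho_i\le\tau$.

Assign $m_i$ vertices of $\mathbb Z_\nu^2$ to each heavy $i$, and write $i(v)$ for the index that owns $v$. The *anchor* at $v$ is the functional
$$\xi_v(z)=\tau z_{i(v)}/\rho_{i(v)} .$$
We have $\xi_v(x^\circ)=\tau\zeta_v$, where $\zeta_v=\operatorname{sgn}x_{i(v)}$. By (3), $\sum_v|\xi_v(z)|^2\le\|z\|^2$.

*The patches.* Divide the light indices into blocks $B_1,\dots,B_J$ of size at most $p$. Order each block by increasing $\rho_i$, and pad it in front with zero entries to length $p$. Give block $j$ a center $v(j)$, so that every vertex is the center of one, two or three blocks. With $v=v(j)$, define
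$$\mathcal P_jz=\big(z_{B_j},\ \xi_{\pi_1v}(z),\dots,\xi_{\pi_8v}(z),\ \xi_v(z)\big)\in\mathbb F^P .$$
Each anchor fills at most $27$ positions, so
$$\sum_j\|\mathcal P_jz\|^2\le27\|z\|^2.\tag{4}$$

Put $u^j=\overline{\zeta_{v(j)}}\,\mathcal P_jx^\circ$. The moduli of its entries are known and nondecreasing, and its last entry is $\tau$. For an estimate $\hat u$ of such a vector $u$, define
$$\operatorname{err}(\hat u,u)^2=\sum_{l\le p}|\hat u_l-u_l|^2+p\sum_{l=p+1}^{p+8}|\hat u_l-u_l|^2 .$$

### B. Two auxiliary lemmas

The first lemma joins the patches with no loss depending on their number. Suppose that estimates $\hat u^j$ with $|\hat u^j|=|u^j|$ are given. For each vertex $v$, choose one patch $j$ with center $v$ and set $\omega_{v,a}=\hat u^j_{p+a}/\tau$. Define the Hermitian form
$$Q(f)=\sum_{v,a}|f_{\pi_av}-\omega_{v,a}f_v|^2 .$$
It satisfies $0\le Q(f)\le32\|f\|^2$. Let $f$ minimize $Q$ subject to $\|f\|^2=N$, and put $\hat\zeta=\operatorname{sgn}f$. The recovery formula is
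$$\hat x_i=\frac{\rho_i}{m_i}\sum_{v:\,i(v)=i}\hat\zeta_v\quad(i\text{ heavy}),\qquad \hat x_{B_j}=\hat\zeta_{v(j)}\,(\hat u^j_1,\dots,\hat u^j_p).\tag{5}$$

**Lemma 3.1.** $d(\hat x,x^\circ)\le60\,\big(\sum_j\operatorname{err}(\hat u^j,u^j)^2\big)^{1/2}$.

*Proof.* Write $\Sigma=\sum_j\operatorname{err}(\hat u^j,u^j)^2$. Since $u^j_{p+a}=\tau\overline{\zeta_v}\zeta_{\pi_av}$ for $v=v(j)$,
$$E:=Q(\zeta)=\sum_{v,a}|\omega_{v,a}-\overline{\zeta_v}\zeta_{\pi_av}|^2\le\frac{\Sigma}{p\tau^2}.\tag{6}$$
We claim that any $f$ with $\|f\|^2=N$, and any $R\ge\max(E,Q(f))$, satisfy
$$\|f-\operatorname{sgn}f\|\le\sqrt{2R},\qquad d(\operatorname{sgn}f,\zeta)\le20\sqrt R.\tag{7}$$

Let $\mu\in[0,1]$ be the mean of $|f|$. The $\omega_{v,a}$ are unimodular, so (2) applied to $|f|$ gives $N(1-\mu^2)\le Q(f)\le R$. Hence
$$\|f-\operatorname{sgn}f\|^2=2N(1-\mu)\le2R .$$
As $\sqrt Q$ is a seminorm, it follows that $\sqrt{Q(\operatorname{sgn}f)}\le9\sqrt R$.

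Put $g=\operatorname{sgn}f\circ\overline\zeta$. Then
$$|g_{\pi_av}-g_v|\le|\operatorname{sgn}f_{\pi_av}-\omega_{v,a}\operatorname{sgn}f_v|+|\omega_{v,a}-\overline{\zeta_v}\zeta_{\pi_av}| .$$
By (2), $g$ is within $10\sqrt R$ of a constant vector. Since $g$ is unimodular, replacing the constant by its phase at most doubles this distance. This proves (7).

For the minimizer we may take $R=E$. Choose a unimodular $\alpha$ with $\|\hat\zeta-\alpha\zeta\|\le20\sqrt E$. For heavy $i$, convexity and (3) give
$$|\hat x_i-\alpha x^\circ_i|^2\le2\tau^2\sum_{v:\,i(v)=i}|\hat\zeta_v-\alpha\zeta_v|^2 .$$
For a block,
$$\|\hat x_{B_j}-\alpha x^\circ_{B_j}\|^2\le2\operatorname{err}(\hat u^j,u^j)^2+2p\tau^2|\hat\zeta_{v(j)}-\alpha\zeta_{v(j)}|^2 .$$
Summing and using (6),
$$\|\hat x-\alpha x^\circ\|^2\le2\Sigma+(6p+2)\tau^2\|\hat\zeta-\alpha\zeta\|^2\le3202\,\Sigma.\tag{8}$$
∎

The second lemma reads all the signs of a real patch from one measurement. Put $g_l=2^l-1$, so that $g_l-\sum_{i<l}g_i=l$.

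**Lemma 3.2.** Let $u\in\mathbb R^P$ be one of the vectors $u^j$, and let $y=|\sum_lg_lu_l|+w$. Define $\hat u_P=\tau$ and
$$\hat u_l=|u_l|\operatorname{sgn}\Big(y-\sum_{i>l}g_i\hat u_i\Big),\qquad l=P-1,\dots,1.\tag{9}$$
Then $\operatorname{err}(\hat u,u)\le6|w|$.

*Proof.* The last term dominates the sum, so $y=\sum_lg_lu_l+w$. Suppose $\hat u\ne u$, and let $l$ be the largest index with $\hat u_l\neq u_l$. The argument of $\operatorname{sgn}$ in (9) is
$$\Big(g_lu_l+\sum_{i<l}g_iu_i\Big)+w .$$
The bracket has the sign of $u_l$ and modulus at least $l|u_l|$. Therefore $|w|\ge l|u_l|$.

If $l\le p$, then $\operatorname{err}^2\le4l\,u_l^2\le4w^2$. If $l>p$, then $|u_l|=\tau$ and $\operatorname{err}^2\le4p\tau^2+32p\tau^2\le36w^2$. ∎

### C. The algorithm

> **Algorithm 1** (real signals, $n+k$ measurements).
> 1. Measure $|x_1|,\dots,|x_n|$.
> 2. Form the anchors and patches of Subsection A with $J=k$.
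> 3. For $j=1,\dots,k$, measure $\big|2^{-P-1}\sum_lg_l(\mathcal P_jx)_l\big|$.
> 4. Multiply these readings by $2^{P+1}$ and compute $\hat u^1,\dots,\hat u^k$ by (9).
> 5. Compute a lowest eigenvector of $Q$ and output (5).

### D. Proof of Theorem 2.2

*Stability.* Let $B$ be the matrix of the second batch and $e''$ its noise. We have $\|g\|\le2^{P+1}$, so (4) gives $\|B\|\le\sqrt{27}$. The full matrix therefore has norm at most $\sqrt{28}$.

By (1), the readings of the second batch differ from $|Bx^\circ|$ by a vector of norm at most
$$\|e''\|+\sqrt{27}\,\|e'\|\le\sqrt{28}\,\|e\| .$$
Lemmas 3.1 and 3.2 and (1) now give
$$d(\hat x,x)\le\big(1+360\sqrt{28}\cdot2^{P+1}\big)\|e\| .$$
Since $P<n/k+10$, the rescaled scheme has amplification at most $C2^{n/k}$.

*Running time.* The anchors are selected with a heap and the blocks are sorted, in $O(n\log n)$ operations. The matrix $B$ has $O(n)$ nonzero entries, and (5) and (9) cost $O(n)$. The matrix of $Q$ has $O(N)$ nonzero entries.

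In the randomized decoder we apply $C\log n$ steps of the power method to $I-Q/32$, starting from a uniformly random unit vector, and scale the result to $\|f\|^2=N$. The case $N=1$ is trivial. By the first inequality in (8), it suffices to show that $d(\hat\zeta,\zeta)\le90\sqrt E$.

If $E>N/2000$, this holds for every sign vector $\hat\zeta$. Suppose $E\le N/2000$, and let $\lambda_1\le\lambda_2$ be the two lowest eigenvalues of $Q$. Then $\lambda_1\le1/2000$.

Take orthogonal eigenvectors of norm $\sqrt N$ for $\lambda_1$ and $\lambda_2$, and put $R=\max(E,\lambda_2N)$. By (7), each is within $d$-distance $22\sqrt R$ of $\zeta$. Thus $\sqrt{2N}\le44\sqrt R$, which forces $\lambda_2\ge1/1000$.

The power method therefore converges at a fixed geometric rate. With probability at least $1-1/n$, the starting vector has a component of size at least $n^{-2}$ along the lowest eigenvector. In that event the output satisfies $Q(f)\le E+10^{-3}$.

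Over $\mathbb R$, either $E\ge4$ or $E=0$. In the first case (7) gives the required bound. In the second it gives $d(\hat\zeta,\zeta)<1$, so $\hat\zeta=\pm\zeta$. ∎

## IV. Complex signals: proof of Theorem 2.5

We replace Lemma 3.2 by a recursion. Two measurements locate a point on a circle and have one real degree of freedom to spare, which can carry a measurement of other coordinates.

**Lemma 4.1.** Let $P\ge2$ and $0\le\rho_1\le\dots\le\rho_P=\tau$ with $\tau>0$. Put
$$T=\{u\in\mathbb C^P:\ |u_l|=\rho_l\text{ for all }l,\ u_P=\tau\}.$$
There is a scheme on $T$ with $P$ measurements, each of norm at most $2$, whose output $\hat u\in T$ satisfies $\|\hat u-u\|\le CP^{49/2}\|w\|$ for all $u\in T$ and every noise $w$.

*Proof.* Put $\gamma=1/100$, $\Lambda=4000$, $D=\lfloor\log2P\rfloor$ and $\delta=10^{-4}\Lambda^{-D}$.

*The measurements.* Consider the binary tree on $\{1,\dots,2P-1\}$ in which each $l<P$ has the children $2l$ and $2l+1$. It has $P$ leaves and height at most $D$.

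Each node receives a linear form $\varphi$ in the coordinates indexed by its proper ancestors. The moduli of the coefficients of $\varphi$ will sum to at most $2$. Hence, on $T$, we have $|\varphi|\le2\rho_l$ at an internal node $l$ and $|\varphi|\le2\tau$ at a leaf. The root receives $\varphi=0$.

For $u\in T$, the *residual* of a subtree is the norm of the difference between the readings taken in that subtree and the corresponding noiseless values at $u$.

A leaf measures $|u_P+\delta\varphi(u)|$. An internal node $l$, with $z=u_l$ and $\rho=\rho_l$, proceeds as follows.

1. It runs its left subtree with the form $\varphi_1=z+\gamma\varphi$.
2. It picks $u^*\in T$ minimizing the residual of that subtree. It sets $\gamma'=\gamma$ if $|\operatorname{Re}u^*_l|<\rho/2$, and $\gamma'=0$ otherwise.
3. It runs its right subtree with the form $\varphi_2=-\mathrm iz+\gamma'\varphi$.

The output $\hat u\in T$ minimizes the residual of the whole tree.

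*The invariant.* Fix the readings. For $u,u'\in T$, let $\Delta$ denote the difference of values at $u$ and $u'$. We claim that a node of height $h$ satisfies, for all $u,u'\in T$,
$$|\operatorname{Re}\Delta\varphi|\le\Lambda^h\big(4\delta|\Delta\varphi|+R/\delta\big),\tag{10}$$
where $R$ is the sum of the residuals of its subtree at $u$ and at $u'$.

Consider a leaf. On the disc $|t|\le2\tau$, the gradient of $t\mapsto|\tau/\delta+t|$ is within $4\delta$ of $1$. The values of this function at $\varphi(u)$ and $\varphi(u')$ differ by at most $R/\delta$. This gives (10) for $h=0$.

Now consider an internal node of height $h$. Put $\eta=4\delta\Lambda^{h-1}\le10^{-3}$ and $F=\Lambda^{h-1}R/\delta$. Applying (10) to the two children gives
$$|\operatorname{Re}\Delta z+\gamma\operatorname{Re}\Delta\varphi|\le\beta,\qquad|\operatorname{Im}\Delta z+\gamma'\operatorname{Re}\Delta\varphi|\le\beta,\tag{11}$$
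where $\beta=\eta(|\Delta z|+\gamma|\Delta\varphi|)+F$. Thus $|\Delta z|\le2\gamma|\Delta\varphi|+2\beta$, and rearranging yields
$$|\Delta z|\le3\gamma|\Delta\varphi|+3F,\qquad\beta\le4\eta\gamma|\Delta\varphi|+2F.\tag{12}$$

If $F\ge\rho/100$, then $|\Delta\varphi|\le4\rho\le400F$ and (10) holds. Assume $F<\rho/100$. Then (12) gives $|\Delta z|\le0.15\rho$.

The residual of the left subtree at $u^*$ is at most its residual at $u'$. So (10) for the left child, applied to the pair $u,u^*$, gives
$$|\operatorname{Re}(u_l-u_l^*)|\le4\gamma\rho+4\eta\rho+F\le0.06\rho .$$
Let $\mu=(u_l+u'_l)/2$. Then $|\mu-u_l|\le0.075\rho$. There are two cases.

- If $\gamma'=0$, then $|\operatorname{Re}u_l|\ge0.44\rho$, so $|\operatorname{Re}\mu|\ge0.36\rho$.
- If $\gamma'=\gamma$, then $|\operatorname{Re}u_l|\le0.56\rho$ and hence $|\operatorname{Im}u_l|\ge0.82\rho$. So $|\operatorname{Re}\mu+\operatorname{Im}\mu|\ge0.15\rho$.

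In both cases $|\gamma\operatorname{Re}\mu+\gamma'\operatorname{Im}\mu|\ge\gamma\rho/10$.

Since $|u_l|=|u'_l|$, we have $\operatorname{Re}\mu\operatorname{Re}\Delta z+\operatorname{Im}\mu\operatorname{Im}\Delta z=0$. Multiply the two expressions in (11) by $\operatorname{Re}\mu$ and $\operatorname{Im}\mu$ and add them. The terms in $\Delta z$ cancel, and we obtain
$$|\operatorname{Re}\Delta\varphi|\le20\beta/\gamma\le80\eta|\Delta\varphi|+4000F .$$
This proves (10).

*The error.* Take $u$ to be the signal and $u'=\hat u$. Then $R\le2\|w\|$ at every node. Let $M=\max_l|u_l-\hat u_l|$, so that $|\Delta\varphi|\le2M$. The first inequality of (12) holds at every internal node and gives
$$M\le6\gamma M+6\Lambda^D\|w\|/\delta .$$
Finally, $\Lambda^D/\delta\le10^4(2P)^{24}$ and $\|\hat u-u\|\le\sqrt P\,M$. ∎

*Proof of Theorem 2.5.* Suppose $k\ge10$. Use Section III-A with $J=\lfloor k/10\rfloor$, and apply Lemma 4.1 to each patch. The number of measurements is
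$$n+J(p+9)\le2n+10J\le2n+k,$$
and $P\le30n/k$.

By (4), the matrix $B$ of all patch measurements has norm at most $2\sqrt{27P}$. By (1), its readings differ from $|Bx^\circ|$ by a vector of norm at most $C\sqrt P\|e\|$. We also have $\operatorname{err}(\hat u^j,u^j)\le\sqrt p\,\|\hat u^j-u^j\|$. Lemmas 3.1 and 4.1 therefore give
$$d(\hat x,x)\le CP^{51/2}\|e\| .$$
Normalization costs a further factor $C\sqrt P$.

If $k<10$ and $n\ge2$, apply Lemma 4.1 with $P=n$ directly to $x^\circ$, sorted by modulus and rotated so that its largest entry is positive. The same estimates give amplification at most $Cn^{26}$. The case $n=1$ is trivial. ∎

## V. Appendix

### A. Proof of Theorem 2.1

Write $X=X_{r,\ell}$, $M=r+\ell$ and $m=r+\kappa$. Fix a normalized scheme with amplification $K<\infty$. The signal $0$ forces $\hat x(0)=0$. Applying the guarantee with $b=0$ to a nonzero signal then shows that $K\ge1$.

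*Free steps and checks.* Split $A(b)=[U\ \ W]$, where $U$ has $r$ columns. For every $b$, the matrix $U$ has rank $r$. Otherwise $\hat x(b)$ would be within distance $K\|b\|$ of all points of a line in $\ker U\times\{0\}$.

Call step $t$ *free* if row $t$ of $U$ is independent of the earlier rows, and a *check* otherwise. There are $r$ free steps and $\kappa$ checks.

At a check $t$, the left null space of the first $t$ rows of $U$ gains one dimension. Hence there is a unique unit vector $h_t\in\mathbb R^m$ with the following properties:

- it is supported in $\{1,\dots,t\}$ and has positive $t$-th entry;
- it satisfies $h_t^TU=0$;
- it is orthogonal to the vectors of the earlier checks.

The type of step $t$ and the vector $h_t$ depend only on $b_1,\dots,b_{t-1}$. The $\kappa$ vectors $h_t$ form an orthonormal basis of $(\operatorname{range}U)^\perp$.

*Readings attached to a sign vector.* Put $\theta=1/\log2S\in(0,1]$, and define $\delta>0$ by $\frac54K^2\delta^2=\theta$. Given $(\sigma,\lambda)\in\{\pm1\}^r\times\{\pm1\}^\ell$, we construct $y=y'+y''\in\mathbb R^m$ entry by entry and give the scheme the readings $b=|y|$. The vector $y'$ is supported on the free steps and $y''$ on the checks.

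- At the $i$-th free step $t$, set $y'_t=\sigma_i$.
- At a check $t$, let $q_t$ be an integer nearest to $\langle h_t,y'-W\lambda\rangle/\delta$. Then choose $y''_t$ so that $\langle h_t,y''\rangle=-\delta q_t$.

These rules use only quantities available at step $t$. By induction on $t$, the list $q\in\mathbb Z^\kappa$ determines $y''$, the readings $b$, the matrix $A(b)$ and the positions of the free steps.

At every check, $|\langle h_t,y-W\lambda\rangle|\le\delta/2$. So $y-W\lambda$ is within $\eta:=\delta\sqrt\kappa/2$ of the range of $U$. Hence there is a signal $z=(x,\lambda)\in X$ with
$$\big\|\,b-|A(b)z|\,\big\|\le\|y-A(b)z\|\le\eta.\tag{13}$$

*There are few lists.* Normalization gives $\|W\lambda\|\le\sqrt\ell$. By Bessel's inequality,
$$\sum_t\langle h_t,y'-W\lambda\rangle^2\le(\sqrt r+\sqrt\ell)^2\le2M .$$
The unit cubes centered at the possible lists $q$ therefore lie in a ball of radius $\sqrt{2M}/\delta+\sqrt\kappa$. A ball of radius $R$ in $\mathbb R^\kappa$ has volume at most $(\sqrt{2\pi e}\,R/\sqrt\kappa)^\kappa$. Since $\sqrt{2S}/\delta\ge1$, the number of lists is at most
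$$\big(10\sqrt{2S}/\delta\big)^\kappa.\tag{14}$$

*Each list comes from few sign vectors.* Suppose that $(\sigma,\lambda)$ and $(\tilde\sigma,\tilde\lambda)$ give the same list. Their signals $z,\tilde z$ satisfy (13) with the same $b$. Hence $\|z-\alpha\tilde z\|\le2K\eta$ for some $\alpha=\pm1$. In particular, $\|\lambda-\alpha\tilde\lambda\|\le2K\eta$.

Since $\alpha\tilde z\in X$, normalization and (13) give
$$\|\sigma-\alpha\tilde\sigma\|\le\|y-\alpha\tilde y\|\le2K\eta+2\eta\le4K\eta .$$
So $(\sigma,\lambda)$ and $\alpha(\tilde\sigma,\tilde\lambda)$ differ in at most $5K^2\eta^2=\theta\kappa$ positions.

For real $0<t\le M$ one has $\sum_{j\le t}\binom Mj\le(eM/t)^t$. The number of sign vectors with a given list is thus at most
$$2(eS/\theta)^{\theta\kappa}\le2\cdot8^\kappa,\tag{15}$$
where we used $S^\theta\le2$ and $\theta^{-\theta}\le e^{1/e}$.

The product of (14) and (15) is at least $2^M$. Taking $\kappa$-th roots,
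$$2^S\le160\sqrt{2S}/\delta=160\,K\sqrt{5S/(2\theta)}\le2^8K\sqrt{S\log2S}.$$
∎

### B. Proof of Theorem 2.4

Part (ii) is Theorem 2.1 with $r=\Gamma-1$, $\ell=\lfloor\log L\rfloor+1$ and $\kappa=k+1$.

For (i), enclose the cones in subspaces $V_1,\dots,V_L$ of dimension $\Gamma$, enlarging the ambient space if necessary. Put $s=H/k$, $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$.

We use two facts about a standard Gaussian matrix $G$ of size $a\times a'$. First, by [22, Theorem II.13],
$$\Pr\big(\|G\|\ge\sqrt a+\sqrt{a'}+t\big)\le e^{-t^2/2}.$$
Second, if $a\ge a'\ge2$ and $j=a-a'+1$, then by [21, Proposition A.3],
$$\Pr\big(\|G^\dagger\|\ge t\big)\le(2\pi j)^{-1/2}\big(e\sqrt a/(jt)\big)^j .$$
Since $L\le2^{H-1}$, the first fact shows that a Gaussian matrix with at most $2H$ rows has norm at most $5\sqrt H$ on every $V_i+V_j$, with probability at least $3/4$.

*First batch.* By both facts there is a matrix $G$ with $\Gamma+k_1$ rows that has this norm bound and satisfies, for every $i$,
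$$\|(G|_{V_i})^\dagger\|\le t:=\frac{e\sqrt{\Gamma+k_1}}{k_1+1}\,L^{1/(k_1+1)} .$$
Note that $\sqrt H\,t\le8s\,2^{2s}$. Let $b'=|Gx|+e'$ be the readings, and form the list
$$Z=\big\{(G|_{V_i})^\dagger(\sigma\circ b'):\ i\le L,\ \sigma\in\{\pm1\}^{\Gamma+k_1}\big\}.$$
It has at most $2^{2H}$ elements. If $x\in V_i$, the choice $\sigma=\operatorname{sgn}Gx$ gives a point $z\in Z\cap V_i$ with $\|x-z\|\le t\|e'\|$.

*Second batch.* Let $B$ be Gaussian with $k_2$ rows, and let $z_1,z_2\in Z$ satisfy $d(z_1,z_2)>0$. Then
$$\big\||Bz_1|-|Bz_2|\big\|=\min_{\sigma\in\{\pm1\}^{k_2}}\|Bz_1-\sigma\circ Bz_2\| .$$
For fixed $\sigma$, the entries on the right are independent Gaussians with standard deviation at least $d(z_1,z_2)$. Bounding their joint density by its maximum and summing over $\sigma$ gives
$$\Pr\Big(\big\||Bz_1|-|Bz_2|\big\|\le\mu\sqrt{k_2}\,d(z_1,z_2)\Big)\le(2\sqrt e\,\mu)^{k_2}.$$
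For $\mu=2^{-8s}/4$, the sum of these probabilities over all unordered pairs is at most $1/2$. So for each $b'$ we can fix a matrix $B$ that has the norm bound above and satisfies
$$\big\||Bz_1|-|Bz_2|\big\|\ge\mu\sqrt{k_2}\,d(z_1,z_2)\qquad\text{for all }z_1,z_2\in Z.$$

*Decoding.* Given $b''=|Bx|+e''$, output the $\hat x\in Z$ that minimizes $\|b''-|B\hat x|\|$. The residual of $z$ is at most $\|e''\|+5\sqrt H\,t\|e'\|$. Hence
$$d(\hat x,x)\le t\|e'\|+\frac{2\big(\|e''\|+5\sqrt H\,t\|e'\|\big)}{\mu\sqrt{k_2}} .$$
The full matrix has norm at most $5\sqrt{2H}$ on every $V_i+V_j$. After rescaling, the amplification is at most $Cs^{3/2}2^{10s}$, which is at most $2^{Cs}$ for a larger constant $C$. This proves (i). The last assertion follows by solving the bounds in (i) and (ii) for $k$. ∎
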